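# A Short Proof of a Corrected Convergence Theorem for Event-Triggered and Compressed Generalized Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the almost sure convergence theorem of Zhao, Xie, Wu, Yi and Ren for distributed generalized Nash equilibrium seeking in aggregative games. The theorem is false as printed, so it cannot be proved at full strength. Its proof uses three conditions that its hypotheses do not imply: non-summable primal–dual steps, conservation of the average, and strict variational stability. Counterexamples show that none can simply be omitted. With all three added, and with the Lipschitz assumptions extended to the players' estimates, we give a short proof that needs no supermartingale theorem. Since the stability condition excludes active constraints, we also prove convergence when it is replaced by a convex constraint, strictly monotone Lagrangian gradients, a Slater point and a sufficiently large common multiplier bound.

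## I. Introduction

In an aggregative game, such as a market of electricity users, the players affect one another through their average decision. When a shared constraint limits that average, the natural solution is a generalized Nash equilibrium (GNE). Zhao et al. [1] proposed a GNE seeking algorithm whose messages are compressed and sent only at triggering instants. Their main result, [1, Theorem 1], asserts almost sure convergence of the decisions and the multipliers.

Convergence proofs for such algorithms have a common plan, found in [2]: bound the error in tracking the average, then treat the decision update as a perturbed projection method. Persistent noise was handled in [3], [4] by a decaying consensus gain, and stochastic compression was treated in [5]. The argument in [1] imports a matrix contraction lemma and two lemmas of Robbins–Siegmund type [6]. The closest later proof we know is that of Meng and Ma [7], for strictly monotone games with a different trigger and no coupling constraint. It uses a contraction lemma and a convergence result for coupled stochastic recursions.

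A shared constraint adds a second difficulty. Many methods, including the one analyzed in [8], drive the multipliers to consensus, whereas in [1] they are never exchanged. Yin [9] studied private multipliers in continuous time for strongly monotone quadratic games with linear constraints. He or she observed that their offsets from the smallest multiplier are nonincreasing, and proved convergence under a condition on the limiting offsets.

Our aim is a simpler proof of [1, Theorem 1], and the statement has to be corrected first. The contributions are the following.

1. We disprove the printed statement. Examples 1–3 isolate three conditions, (C1)–(C3) below, that the proof in [1] uses without justification.
2. We prove its conclusion under (C1)–(C3), reading the Lipschitz assumptions as that proof does (Theorem 1). One scalar recursion and one projection inequality replace the three imported lemmas and the player-by-player Lagrangian estimates.
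3. We extend the result to an active convex constraint, replacing (C3) by strict monotonicity of the Lagrangian gradients, a Slater point and a large common multiplier bound (Theorem 2). This takes a longer argument, which Theorem 1 does not need.

Section II sets up the problem, Section III states the results, Section IV gives the counterexamples, and Section V concludes. The proofs are in the Appendix. The privacy theorem of [1] is not examined.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\Pi_K$ is the projection onto a closed convex set $K$, $\mathbf 1$ is the all-ones vector in $\mathbb R^N$, and $\mathrm{col}$ stacks vectors. A bar, as in $\bar x$ or $\bar y$, denotes the average over the players. The constant $C$ may change from line to line, but does not depend on the iteration or the sample path.

## II. Preliminaries and Problem Formulation

### A. Problem Formulation

There are $N\ge2$ players. Player $i$ chooses $x_i$ in a nonempty compact convex set $\Omega_i\subset\mathbb R^d$ to minimize a continuously differentiable cost $J_i(x_i,\bar x)$, subject to the scalar constraint $G(\mathbf x):=g(\bar x)\le0$. A feasible $\mathbf x\in\Omega:=\prod_i\Omega_i$ is a GNE if no player gains by a feasible unilateral deviation. Define
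$$F_i(x_i,y)=\nabla_{x_i}J_i(x_i,y)+\tfrac1N\nabla_yJ_i(x_i,y).$$

**Assumption 1.** Each $F_i$ is Lipschitz on $\Omega_i\times\mathbb R^d$, and $g$ and $\nabla g$ are Lipschitz on $\mathbb R^d$.

In [1] the Lipschitz bound on the cost gradients is stated on $\Omega$, but it is applied at estimates of $\bar x$ that can lie anywhere in $\mathbb R^d$. Assumption 1 makes this reading explicit.

Player $i$ has the Lagrangian $\mathcal L_i(\mathbf x,\lambda_i)=J_i(x_i,\bar x)+\lambda_ig(\bar x)$. The players' own gradients form the map
$$H(\mathbf x,\boldsymbol\lambda)=\mathrm{col}\big(F_i(x_i,\bar x)+\tfrac{\lambda_i}N\nabla g(\bar x)\big)_{i=1}^N ,$$
and $F(\mathbf x)=H(\mathbf x,\mathbf 0)$ is the pseudo-gradient. The fixed points considered in [1] are the *KKT pairs*, namely the $(\mathbf x^*,\boldsymbol\lambda^*)\in\Omega\times[0,\infty)^N$ with
$$\langle H(\mathbf x^*,\boldsymbol\lambda^*),\mathbf x-\mathbf x^*\rangle\ge0\ \ \forall\mathbf x\in\Omega,\qquad G(\mathbf x^*)\le0,\qquad G(\mathbf x^*)\boldsymbol\lambda^*=\mathbf 0. \tag{1}$$

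### B. Graph Theory

**Assumption 2.** The players communicate over a connected undirected graph.

Let $\mathcal N_i$ be the set of neighbors of $i$, and let $L$ be the Kronecker product of the positive semidefinite graph Laplacian with $I_d$. By connectivity, there is $\rho>0$ such that $\langle w,Lw\rangle\ge\rho\|w\|^2$ whenever the $N$ blocks of $w$ sum to zero.

### C. Compression Method

At iteration $k$, player $i$ holds an estimate $y_{i,k}$ of $\bar x_k$ and compresses it to $v_{i,k}$. Let $\mathcal F_k$ be the history before this compression.

**Assumption 3.** $\mathbb E[v_{i,k}\mid\mathcal F_k]=y_{i,k}$ and $\mathbb E\|v_{i,k}-y_{i,k}\|^2\le\sigma^2$.

### D. Event-triggered Mechanism

Let $\tilde v_{i,k}$ be the last value sent by player $i$, with $\tilde v_{i,0}=v_{i,0}$. For $k\ge1$, the player sends $v_{i,k}$ exactly when $\|v_{i,k}-\tilde v_{i,k-1}\|\ge\tau_{i,k}$, where $\tau_{i,k}\ge0$ is a deterministic threshold. Consequently,
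$$\|\tilde v_{i,k}-v_{i,k}\|\le\tau_k:=\max_j\tau_{j,k}. \tag{2}$$

## III. Main Results

### A. Algorithm Design

Fix finite multiplier ranges $\Lambda_i=[0,M_i]$, and put $\Lambda=\prod_i\Lambda_i$. Starting from $\mathbf y_0=\mathbf x_0\in\Omega$ and $\boldsymbol\lambda_0\in\Lambda$, the players iterate
$$\begin{aligned}
x_{i,k+1}&=\Pi_{\Omega_i}\big[x_{i,k}-\gamma_k\big(F_i(x_{i,k},y_{i,k})+\tfrac{\lambda_{i,k}}N\nabla g(y_{i,k})\big)\big],\\
\lambda_{i,k+1}&=\Pi_{\Lambda_i}[\lambda_{i,k}+\gamma_kg(y_{i,k})],\\
y_{i,k+1}&=y_{i,k}+\eta_k\sum_{j\in\mathcal N_i}(\tilde v_{j,k}-q_{i,k})+x_{i,k+1}-x_{i,k}.
\end{aligned}\tag{3}$$
The *original rule* $q_{i,k}=v_{i,k}$ gives Algorithm 1 of [1]. The *symmetric rule* $q_{i,k}=\tilde v_{i,k}$, used for instance in [7], needs no additional messages. We treat the two together.

Write $\mathbf z=(\mathbf x,\boldsymbol\lambda)\in Z:=\Omega\times\Lambda$, and set
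$$\Phi(\mathbf z)=\big(H(\mathbf x,\boldsymbol\lambda),-G(\mathbf x)\mathbf 1\big),\qquad w_k=\mathbf y_k-\mathbf 1\otimes\bar x_k .$$
The map $\Phi$ is continuous, hence bounded on $Z$. Since projections are nonexpansive, Assumption 1 gives
$$\big\|\mathbf z_{k+1}-\Pi_Z[\mathbf z_k-\gamma_k\Phi(\mathbf z_k)]\big\|\le C\gamma_k\|w_k\|. \tag{4}$$

### B. Convergence Analysis

**Assumption 4.** The steps $\gamma_k,\eta_k>0$ are deterministic, $\sum_k\eta_k=\infty$, and
$$\beta_k:=\eta_k^2+\gamma_k^2/\eta_k+\eta_k\tau_k^2$$
is summable.

These are the summability conditions of [1]. They imply that $\eta_k$ is bounded and that $\sum_k\gamma_k^2<\infty$. The paper [1] also assumes Lipschitz costs, bounded $g$, independent compressors and $\tau_k\to0$. We do not use these, but our counterexamples satisfy them.

The claim of [1, Theorem 1] is that, under these hypotheses, $\mathbf z_k$ converges almost surely to "the" KKT pair $\mathbf z^*$. Its proof relies on three further conditions.

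- **(C1)** $\sum_k\gamma_k=\infty$.
- **(C2)** Almost surely, $\bar y_k=\bar x_k$ for all $k$.
- **(C3)** There is a KKT pair $\mathbf z^*\in Z$ with $\langle\Phi(\mathbf z),\mathbf z-\mathbf z^*\rangle>0$ for all $\mathbf z\in Z\setminus\{\mathbf z^*\}$.

*Remark 1.* Condition (C1) is invoked in [1, Appendix B], and (C2) is asserted in [1, Appendix A]. Appendix B there also uses the inequality
$$\langle\nabla_{x_i}\mathcal L_i(\mathbf x,\lambda_i),x_i-x_i^*\rangle-(\lambda_i-\lambda_i^*)G(\mathbf x)\ \ge\ \mathcal L_i(\mathbf x,\lambda_i^*)-\mathcal L_i(\mathbf x^*,\lambda_i),$$
and treats its right side as positive away from equilibrium. Summing over $i$ gives (C3), which is global variational stability in the sense of [10].

*Remark 2.* Under the symmetric rule the consensus terms cancel in pairs, so (C2) always holds. Under the original rule,
$$\bar y_{k+1}-\bar x_{k+1}=\bar y_k-\bar x_k+\frac{\eta_k}N\sum_j|\mathcal N_j|(\tilde v_{j,k}-v_{j,k}),$$
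so (C2) can fail. It does hold if the compressor takes values in $\theta\mathbb Z^d$ and all thresholds are at most $\theta$, because then $\tilde v_{j,k}=v_{j,k}$.

All the probability in our analysis is confined to the next lemma. Estimates of this kind appear in [2], [4]; here an unconditional second moment suffices to prove it.

**Lemma 1.** *Under Assumptions 1–4 and (C2), $\sum_k\gamma_k\|w_k\|<\infty$ almost surely.*

*Proof.* See Appendix A.

**Theorem 1.** *Under Assumptions 1–4 and (C1)–(C3), the iterates of (3), with either rule, converge to $\mathbf z^*$ almost surely.*

*Proof.* See Appendix B.

Condition (C3) holds for every strictly monotone game without a coupling constraint (take $g\equiv-1$). However, if $G(\mathbf x^*)=0$, the inner product in (C3) vanishes at every point $(\mathbf x^*,\boldsymbol\lambda)$. So (C3) excludes an active constraint unless $\Lambda=\{\mathbf 0\}$. The next theorem allows one.

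**Theorem 2.** *Let Assumptions 1–4, (C1) and (C2) hold. Suppose that $g$ is convex, that $\Lambda=[0,M]^N$, and that:*

*(i) $\langle H(\mathbf x,\boldsymbol\lambda)-H(\mathbf x',\boldsymbol\lambda),\mathbf x-\mathbf x'\rangle>0$ for all $\boldsymbol\lambda\in\Lambda$ and all distinct $\mathbf x,\mathbf x'\in\Omega$;*

*(ii) some $\hat{\mathbf x}\in\Omega$ has $G(\hat{\mathbf x})<0$ and $M|G(\hat{\mathbf x})|>\max_{\mathbf x\in\Omega}\langle F(\mathbf x),\hat{\mathbf x}-\mathbf x\rangle$.*

*Then the iterates of (3) converge almost surely to a possibly random KKT pair $(\mathbf x^*,\boldsymbol\lambda^*)$, and $\mathbf x^*$ is a GNE.*

*Proof.* See Appendix C.

*Remark 3.* For affine $g$, condition (i) is just strict monotonicity of $F$. The electricity game simulated in [1] has affine $g$, and $F$ has Jacobian $(2+p_0)I_N+p_0\mathbf 1\mathbf 1^{\mathrm T}$ with $p_0=0.05$. Theorem 2 therefore covers that game under the symmetric rule, for large $M$.

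*Remark 4.* The KKT pair in Theorem 2 need not be unique. Take $N=2$, $\Omega_i=[-1,1]$, $J_i=(x_i-1)^2/2$ and $g(y)=y$. Then $\mathbf x=(t,-t)$ and $\boldsymbol\lambda=(2-2t,2+2t)$ satisfy (1) for every $t\in[-1,1]$.

## IV. Counterexamples

Each example satisfies all hypotheses of [1, Theorem 1] and exactly two of (C1)–(C3). We use the original rule, two adjacent players, the identity compressor, $g\equiv-1$, $\boldsymbol\lambda_0=\mathbf 0$ and $\eta_k=(k+4)^{-2/3}$. Unless stated otherwise, $\gamma_k=1/(k+4)$ and all thresholds are zero. The players have the same cost and initial state, so their states agree at all times. We denote them by $x_k$ and $y_k$.

**Example 1 (failure of (C1)).** Let $\Omega_i=[-1,1]$, $J_i=x_i^2/2$, $x_0=1$ and $\gamma_k=(k+2)^{-2}$. The only KKT pair is $\mathbf 0$, and (C3) holds. Yet
$$x_k=\prod_{n=2}^{k+1}(1-n^{-2})\longrightarrow\tfrac12 .$$

**Example 2 (failure of (C2)).** Let $\Omega_i=[-1,1]$, $J_i=x_i^2/2+\bar x^2$, $x_0=1$ and $\tau_{i,1}=1$. Here $F_i(x_i,y)=x_i+y$. The game is strongly monotone, its only KKT pair is $\mathbf 0$, and (C3) holds.

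The first step gives $x_1=y_1=1/2$, so nothing is sent at $k=1$. Hence $y_2-x_2=\eta_1/2$. All later values are sent, so this difference persists. For $k\ge2$,
$$x_{k+1}+\eta_1/4=(1-2\gamma_k)(x_k+\eta_1/4),$$
and the projection is inactive. Thus $x_k\to-\eta_1/4\ne0$. One silent round has shifted the limit permanently.

**Example 3 (failure of (C3)).** Let $\Omega_i$ be the closed unit disk in $\mathbb R^2$, let $Q$ be the rotation by $\pi/2$, and let $J_i=x_i^{\mathrm T}Q\bar x$. This cost is linear in $x_i$, whether $\bar x$ or the opponent's decision is held fixed. Take $\|x_0\|=1$. Since $F_i(x_i,y)=Q(y-x_i/2)$ and $y_k=x_k$,
$$x_{k+1}=\frac{x_k-\gamma_kQx_k/2}{\sqrt{1+\gamma_k^2/4}} .$$
Each step is a rotation, always in the same direction, through the angle $\arctan(\gamma_k/2)$. These angles tend to zero and have infinite sum, so $x_k$ does not converge. The map $F$ is linear and skew-symmetric, so mere monotonicity cannot replace condition (i) of Theorem 2 either.

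## V. Conclusion

The convergence theorem of [1] fails as printed. Once the conditions used in its proof are assumed, it follows from a second-moment estimate and a deterministic descent inequality. With the symmetric rule and non-summable steps, Theorem 2 also covers strictly monotone games with an active affine constraint, given a Slater point and a large common multiplier bound. Its proof uses that the constraint is scalar, as in [1], and we make no claim for several constraints.

## VI. Appendix

### A. Proof of Lemma 1

Let $r_k=\mathbf v_k-\mathbf y_k$ and $p_k=\mathbb E\|w_k\|^2$. Since $L\mathbf v_k=L(w_k+r_k)$, the last line of (3) becomes
$$w_{k+1}=w_k-\eta_kL(w_k+r_k)+h_k,$$
where $h_k$ collects the triggering errors and the increment of $\mathbf x_k-\mathbf 1\otimes\bar x_k$. By (2) and (4),
$$\|h_k\|\le C\eta_k\tau_k+C\gamma_k(1+\|w_k\|).$$
With Assumption 3 and the boundedness of $\eta_k$, this gives
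$$\mathbb E\|h_k\|^2\le C\eta_k\beta_k(1+p_k),\qquad \mathbb E\|w_{k+1}-w_k\|^2\le C\beta_k(1+p_k).$$
In particular, every $p_k$ is finite.

Now expand $\|w_{k+1}\|^2=\|w_k\|^2+2\langle w_k,w_{k+1}-w_k\rangle+\|w_{k+1}-w_k\|^2$. Unbiasedness, (C2) and Young's inequality give, respectively,
$$\mathbb E\langle w_k,Lr_k\rangle=0,\qquad \langle w_k,Lw_k\rangle\ge\rho\|w_k\|^2,\qquad 2\langle w_k,h_k\rangle\le\rho\eta_k\|w_k\|^2+\frac{\|h_k\|^2}{\rho\eta_k}.$$
Therefore
$$p_{k+1}\le p_k-\rho\eta_kp_k+C\beta_k(1+p_k). \tag{5}$$
Dropping the negative term shows that $1+p_k\le(1+p_0)\prod_l(1+C\beta_l)$, so $p_k$ is bounded. Summing (5) then gives $\sum_k\eta_kp_k<\infty$. Hence
$$2\,\mathbb E\sum_k\gamma_k\|w_k\|\le\sum_k\Big(\frac{\gamma_k^2}{\eta_k}+\eta_kp_k\Big)<\infty,$$
and the series is finite almost surely. ∎

### B. Proof of Theorem 1

By Lemma 1, $\varepsilon_k:=\gamma_k^2+\gamma_k\|w_k\|$ is summable on almost every sample path. Fix such a path. For $u\in Z$, inequality (4), the boundedness of $Z$ and $\Phi$, and the nonexpansiveness of $\Pi_Z$ give
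$$\begin{aligned}\|\mathbf z_{k+1}-u\|^2&\le\|\mathbf z_k-\gamma_k\Phi(\mathbf z_k)-u\|^2+C\gamma_k\|w_k\|\\&\le\|\mathbf z_k-u\|^2-2\gamma_k\langle\Phi(\mathbf z_k),\mathbf z_k-u\rangle+C\varepsilon_k .\end{aligned}\tag{6}$$

Take $u=\mathbf z^*$. By (C3), the nonnegative sequence $\|\mathbf z_k-\mathbf z^*\|^2+C\sum_{l\ge k}\varepsilon_l$ is nonincreasing, so $\|\mathbf z_k-\mathbf z^*\|$ converges. This is the usual quasi-Fejér argument [11].

If the limit were positive, (C3) and compactness would bound the inner product in (6) below by a positive constant for all large $k$. Summing (6) would then contradict (C1). ∎

### C. Proof of Theorem 2

Fix a path with $\sum_k\varepsilon_k<\infty$. Inequality (6) still holds, since its derivation did not use (C3). As in Appendix B, a nonnegative sequence converges if it satisfies $a_{k+1}\le a_k+C\varepsilon_k$ for all large $k$.

**Step 1: reduction to one multiplier.** This step is a perturbed discrete version of Yin's observation [9, Lemma 3]. Put
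$$\mu_k=\min_i\lambda_{i,k},\qquad c_k=\boldsymbol\lambda_k-\mu_k\mathbf 1\in\Lambda .$$
The map $T_k(s)=\Pi_{[0,M]}[s+\gamma_kG(\mathbf x_k)]$ is nondecreasing and 1-Lipschitz, and $|\lambda_{i,k+1}-T_k(\lambda_{i,k})|\le C\varepsilon_k$ by (4). Taking minima gives $|\mu_{k+1}-T_k(\mu_k)|\le C\varepsilon_k$. Subtracting gives $c_{i,k+1}\le c_{i,k}+C\varepsilon_k$. Thus $c_k$ converges to some $c\in\Lambda$.

Let $K=\Omega\times[0,M]$ and $\zeta_k=(\mathbf x_k,\mu_k)$. For $b\in\Lambda$, define
$$\Psi_b(\mathbf x,\mu)=\big(H(\mathbf x,b)+\mu\nabla G(\mathbf x),\,-G(\mathbf x)\big).$$
Since $H(\mathbf x_k,\boldsymbol\lambda_k)=H(\mathbf x_k,c_k)+\mu_k\nabla G(\mathbf x_k)$, the point $\zeta_{k+1}$ lies within $C\varepsilon_k$ of $\Pi_K[\zeta_k-\gamma_k\Psi_{c_k}(\zeta_k)]$. As in (6), for all $u\in K$,
$$\|\zeta_{k+1}-u\|^2\le\|\zeta_k-u\|^2-2\gamma_k\langle\Psi_{c_k}(\zeta_k),\zeta_k-u\rangle+C\varepsilon_k. \tag{7}$$

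Let
$$S(b)=\{u\in K:\langle\Psi_b(u),\zeta-u\rangle\ge0\ \ \forall\zeta\in K\}.$$
This is the fixed-point set of $u\mapsto\Pi_K[u-\Psi_b(u)]$. It is therefore compact, and nonempty by Brouwer's theorem. For $u=(\mathbf x',\mu')\in S(b)$ and $\zeta=(\mathbf x,\mu)\in K$,
$$\langle\Psi_b(\zeta),\zeta-u\rangle\ge\langle\Psi_b(\zeta)-\Psi_b(u),\zeta-u\rangle\ge\langle H(\mathbf x,b)-H(\mathbf x',b),\mathbf x-\mathbf x'\rangle\ge0. \tag{8}$$
The middle inequality discards $\mu D(\mathbf x',\mathbf x)+\mu'D(\mathbf x,\mathbf x')$, where
$$D(\mathbf x',\mathbf x)=G(\mathbf x')-G(\mathbf x)-\langle\nabla G(\mathbf x),\mathbf x'-\mathbf x\rangle\ge0$$
by convexity. By (i), the last inequality in (8) is strict unless $\mathbf x=\mathbf x'$. If also $\zeta\in S(b)$, the left side of (8) is nonpositive. Hence all points of $S:=S(c)$ have the same decision component, which we call $\mathbf x^*$.

**Step 2: the iterates approach $S$.** We use a LaSalle-type argument with the standard interpolation from stochastic approximation [12]. Let $R=\limsup_k\mathrm{dist}(\zeta_k,S)$ and $t_k=\sum_{l<k}\gamma_l$, so that $t_k\to\infty$ by (C1). Define $\zeta(t)=\zeta_k$ on $[t_k,t_{k+1})$. Since $\|\zeta_{k+1}-\zeta_k\|\le C(\gamma_k+\varepsilon_k)$ and $\gamma_k\to0$,
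$$\|\zeta(t)-\zeta(s)\|\le C|t-s|+o(1)\qquad(s,t\to\infty).$$

Choose indices $n\to\infty$ with $\mathrm{dist}(\zeta_n,S)\to R$. Along a subsequence, $\zeta(t_n-1+t)$ converges at every rational $t\in[0,1]$. By the preceding bound, it converges uniformly on $[0,1]$ to a Lipschitz path $\phi$ in $K$. This path satisfies
$$\mathrm{dist}(\phi(0),S)\le R=\mathrm{dist}(\phi(1),S).$$
Since $\Psi_{c_k}\to\Psi_c$ uniformly on $K$, summing (7) and passing to the limit gives
$$\|\phi(t)-u\|^2\le\|\phi(s)-u\|^2-2\int_s^t\langle\Psi_c(\phi(\xi)),\phi(\xi)-u\rangle\,d\xi \tag{9}$$
for all $u\in K$ and $0\le s\le t\le1$.

Take $u\in S$ nearest to $\phi(0)$. By (8) and (9), $\|\phi(t)-u\|$ is nonincreasing. It starts at a value at most $R$ and ends at a value at least $R$. So it is constant, and the continuous nonnegative integrand in (9) vanishes.

By the strictness in (8), the decision component of $\phi$ is identically $\mathbf x^*$. Its remaining component is a continuous scalar function at constant distance from a fixed number. Hence $\phi$ is constant. Now (9), with arbitrary $u\in K$, says that this constant belongs to $S$. Thus $R=0$, and in particular $\mathbf x_k\to\mathbf x^*$.

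**Step 3: the multipliers converge.** Because $K$ is a product set, a point $(\mathbf x^*,\nu)\in K$ lies in $S(b)$ exactly when
$$\big\langle F_i(x_i^*,\bar x^*)+\tfrac{b_i+\nu}N\nabla g(\bar x^*),\,x_i-x_i^*\big\rangle\ge0\qquad\forall i,\ \forall x_i\in\Omega_i, \tag{10}$$
and
$$G(\mathbf x^*)(\mu-\nu)\le0\qquad\forall\mu\in[0,M]. \tag{11}$$

Suppose that $\mu^-:=\liminf_k\mu_k<\mu^+:=\limsup_k\mu_k$. By Step 2, both points $(\mathbf x^*,\mu^\pm)$ lie in $S$. Using (11) with $(\mu,\nu)=(\mu^\pm,\mu^\mp)$ gives $G(\mathbf x^*)=0$.

Fix $\nu\in(\mu^-,\mu^+)$ other than the midpoint. For large $k$, each $c_{i,k}+\nu$ lies between $c_i+\mu^-$ and $c_i+\mu^+$. Since the left side of (10) is affine in $b_i+\nu$, the point $u=(\mathbf x^*,\nu)$ belongs to $S(c_k)$ for all large $k$. Then (7), together with (8) for $b=c_k$, yields
$$\|\zeta_{k+1}-u\|^2\le\|\zeta_k-u\|^2+C\varepsilon_k .$$
So $|\mu_k-\nu|$ converges. This forces $\mu^+-\nu=\nu-\mu^-$, contrary to the choice of $\nu$. Therefore $\mu_k$ converges, and $\mathbf z_k$ has a limit $\mathbf z^*=(\mathbf x^*,\boldsymbol\lambda^*)$.

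**Step 4: the limit is an equilibrium.** If $\langle\Phi(\mathbf z^*),\mathbf z^*-u\rangle>0$ for some $u\in Z$, summing (6) contradicts (C1). Hence $\langle\Phi(\mathbf z^*),u-\mathbf z^*\rangle\ge0$ for all $u\in Z$.

Varying the decision component of $u$ gives the first condition in (1). Varying the multiplier component gives $\boldsymbol\lambda^*=\mathbf 0$ if $G(\mathbf x^*)<0$, and $\boldsymbol\lambda^*=M\mathbf 1$ if $G(\mathbf x^*)>0$. In the latter case, convexity and (ii) would give
$$0\le\langle F(\mathbf x^*)+M\nabla G(\mathbf x^*),\hat{\mathbf x}-\mathbf x^*\rangle\le\langle F(\mathbf x^*),\hat{\mathbf x}-\mathbf x^*\rangle+MG(\hat{\mathbf x})<0,$$
which is impossible. Thus (1) holds.

Finally, (i) makes $x_i\mapsto\mathcal L_i((x_i,\mathbf x^*_{-i}),\lambda_i^*)$ convex, so by (1) it is minimized over $\Omega_i$ at $x_i^*$. For any feasible deviation $\mathbf x=(x_i,\mathbf x^*_{-i})$,
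$$J_i(x_i^*,\bar x^*)=\mathcal L_i(\mathbf x^*,\lambda_i^*)\le\mathcal L_i(\mathbf x,\lambda_i^*)\le J_i(x_i,\bar x).$$
Hence $\mathbf x^*$ is a GNE. ∎
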